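# A sharp uniqueness criterion for the environmental index of long-memory decay processes without growth

Claude

*Autonomous unpublished manuscript*

***Abstract***

Yoshioka and Hamagami defined an environmental index for a superposition of independently decaying populations as an equilibrium value of a robust control problem with a nonexponential discount. They found an equilibrium whose index is affine in the population. We ask whether superposition can by itself create other equilibria. We treat their model without growth, assuming in addition that the discount rates have finite variance and that the law of the decay rates is discrete or atomless. We give a necessary and sufficient condition for uniqueness among regular (essentially, continuously differentiable) Markovian equilibria. If the discount mixes at least three rates, the index is unique if and only if there is a single decay rate. Whenever uniqueness fails, there are families, of every finite dimension, of globally defined $C^\infty$ equilibria that couple the independent components. They agree with the affine equilibrium to infinite order at extinction, yet they move the index of a fully covered habitat in both directions. The affine equilibrium is nevertheless the only one in the stochastic model with finitely many sites and, for finitely many decay rates, the only real-analytic one.

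***Keywords***

Long-memory decay; Environmental index; Time-inconsistent control; Nonexponential discount; Uniqueness of equilibria

# 1. Introduction

## 1.1 Background and motivation

A population whose components decay independently at different exponential rates may decay only algebraically as a whole. Yoshioka and Hamagami (2026)[1] described benthic algae in this way and measured their cumulative impact by an environmental index. An observer distorts the decay rates to maximize the discounted population and pays a relative entropy penalty. The discount is also a superposition of exponentials (Ebert et al., 2020)[2]. The problem is therefore time-inconsistent, and the index is defined as the value of an equilibrium control (Björk et al., 2021)[3]. The equilibrium found in [1] treats each component separately. Whether it is the only equilibrium was not examined, although the meaning of the index depends on the answer.

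Several sources of multiplicity under nonexponential discounts are known. In discrete time, Krusell and Smith (2003)[4] constructed discontinuous equilibria, and Maliar and Maliar (2016)[5] studied a continuum of smooth solutions of a generalized Euler equation. In continuous time, Karp (2007)[6] and Ekeland and Lazrak (2006)[7] identified an interval of candidate steady states. Ekeland and Lazrak (2010)[8] constructed the corresponding equilibria for a scalar state and a mixture of two exponentials. More recently, Lü et al. (2026)[9] showed that every smooth nonmultiplicative discount admits some finite-horizon controlled diffusion with several classical solutions. Chen et al. (2026)[10] studied the existence of linear stationary equilibria in multidimensional linear-quadratic problems.

These results do not decide the question for pure decay. The population dies out, so there is no steady state to choose. The components do not interact, and the objective is additive. This suggests the following question: *if each component has exactly one equilibrium, must their superposition also have exactly one?*

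## 1.2 Aim and contribution

We answer this question for the model of [1] without growth, under **Assumption 1** and within the class of regular equilibria in **Definition 2**.

- A single component has exactly one equilibrium. No closeness to an exponential discount is required.
- A superposition has exactly one equilibrium if and only if an explicit function of the discount rate is the same for all components (**Proposition 1**). With three or more discount rates, this forces a single decay rate (**Proposition 2**).
- In all other cases, there are $C^\infty$ equilibria whose values at finitely many states can be prescribed independently near the affine values. The states only need to be positive and pairwise different at almost every rate.
- The affine equilibrium is singled out by the finite-site model and, for finitely many decay rates, by analyticity (**Proposition 3**).

The mechanism differs from that in [6–8]. Our equilibria are global, exist for general mixtures of exponentials, and share the steady state and all derivatives there. We know of no earlier example in which uniqueness is lost merely by placing independent discounted control problems side by side.

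The mechanism is easiest to see with two components $x_1,x_2$ and two discount rates $\delta_1,\delta_2$. The linearized equation for a perturbation $u$ of the index is then

$$(D+\delta_1)(D+\delta_2)u=\chi_1k_1x_1\partial_1u+\chi_2k_2x_2\partial_2u,\qquad D=k_1x_1\partial_1+k_2x_2\partial_2, \tag{1}$$

with constants $k_i,\chi_i$ defined below. If $\chi_1=\chi_2$, this is an ordinary differential equation along trajectories. Otherwise it is a heat equation in which physical time is the space variable, and it has oscillating solutions that decay arbitrarily fast toward extinction.

Our construction borrows three classical ideas: flat solutions of the heat equation (Tychonoff, 1935)[11], contour integrals of exponential solutions (Hörmander, 1983, Section 8.6)[12], and the absorption of derivative losses by a shrinking analytic weight (Nirenberg, 1972)[13]. The main work is to carry them to a nonlinear, nonlocal equation, which requires a nonresonance estimate that is uniform over all orders and frequencies.

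## 1.3 Structure of this paper

**Section 2** recalls the model, and **Section 3** states the results. **Section 4** applies them to the gamma laws used for benthic algae. **Section 5** lists what remains open. All proofs are in the **Appendix**.

# 2. Long-memory process

## 2.1 Dynamics and objective

Let $p$ and $\mu$ be probability measures on $(0,\infty)$, the laws of the decay rate $r$ and of the discount rate $\delta$. Write $\langle f,g\rangle=\int fg\,\mathrm dp$. The state space $\mathbb B$ consists of the measurable functions $x:(0,\infty)\to[0,1]$, identified $p$-a.e. Continuity on spaces of functions of $r$ refers to convergence in $p$-measure.

A positive control $\phi$ changes the decay rate from $r$ to $\kappa=r\phi$:

$$\partial_tx_t(r)=-\kappa_t(r)x_t(r),\qquad X_t=\langle x_t,1\rangle. \tag{2}$$

This is the model of [1] with growth rate $R=0$, the case in which $X_t$ can decay algebraically. Set

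$$\Delta_t=\int e^{-\delta t}\mu(\mathrm d\delta),\qquad h(\kappa)=1-\frac1{\eta(r)}\Big(\kappa\ln\frac\kappa r-\kappa+r\Big),$$

where the Borel function $\eta$ measures uncertainty aversion. We usually suppress the argument $r$. The objective is

$$\theta(x_0;\phi)=\int_0^\infty\Delta_s\,\langle x_s,h(\kappa_s)\rangle\,\mathrm ds. \tag{3}$$

***Assumption 1*** *There is $\bar c<1$ with $0<\eta(r)<\bar c\,r$, and $\iint(\delta+r)^{-1}\mu(\mathrm d\delta)p(\mathrm dr)<\infty$. In addition, $\int\delta^2\mu(\mathrm d\delta)<\infty$, and $p$ is either discrete or atomless.*

This assumption is in force throughout. Its first sentence consists of conditions (30) and (31) of [1]. Its second holds for the gamma laws and the quantized laws used there.

## 2.2 Affine solution

By Proposition 1 of [1], for each $r$ there is a unique number $A=A(r)$ such that

$$k=re^{-\eta A}\in(r-\eta,r),\qquad A=\int v_\delta\,\mu(\mathrm d\delta),\qquad\text{where } v_\delta=\frac{H}{\delta+k},\quad H=h(k). \tag{4}$$

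Note that $H=1+kA-(r-k)/\eta\in(0,1]$. The control and the index proposed in [1] are

$$\phi^*=k/r,\qquad V^*(x)=\langle A,x\rangle .$$

# 3. Environmental index

## 3.1 Control-theoretic formulation

A Markovian control assigns a positive function $\phi(x)$ of $r$ to each $x\in\mathbb B$. A deviation from the state $x$ is a positive measurable function $\varphi_s(r)$ such that both $\varphi$ and its running payoff are locally integrable in time. Let $\phi_\varepsilon$ use $\varphi$ on $[0,\varepsilon)$ and $\phi$ afterwards.

***Definition 1*** *(Definition 1 in [1].) The control $\phi$ is an equilibrium if*

$$\liminf_{\varepsilon\to+0}\varepsilon^{-1}\big(\theta(x;\phi)-\theta(x;\phi_\varepsilon)\big)\ge0$$

*for every state and every deviation. Its index is $V=\theta(\cdot\,;\phi)$.*

***Definition 2*** *A Markovian control $\phi$ is regular if the following hold.*

*(R1) $C^{-1}\le\phi\le C$ for some constant $C$. The closed-loop equation has a unique solution $x_t=S_tx$ from each $x$. The maps $\phi$, $S_t$ and $L(x)=\langle x,h(r\phi(x))\rangle$ are continuous, $L$ is bounded, and (3) converges absolutely.*

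*(R2) $V=\theta(\cdot\,;\phi)$ has a continuous variational derivative $\nabla V$, that is,*

$$V(y)-V(x)=\int_0^1\langle\nabla V(x+s(y-x)),y-x\rangle\,\mathrm ds .$$

*Moreover, $|\nabla V(x)|\le\Lambda$ for a fixed function $\Lambda$ with $\langle1+r,\Lambda\rangle<\infty$.*

The control $\phi^*$ is regular. If $p$ has finite support, every positive Lipschitz feedback with a $C^1$ value is regular. The next lemma is the version for this model of the characterization in [7].

***Lemma 1*** *A regular control is an equilibrium if and only if, for every $x\in\mathbb B$,*

$$\phi(x)=e^{-\eta\nabla V(x)}\quad p\text{-a.e. on }\{x>0\}. \tag{5}$$

## 3.2 Uniqueness criterion

Define the *disagreement profile* of the component $r$ by

$$b(r,\delta)=\eta(r)\big(v_\delta(r)-A(r)\big). \tag{6}$$

An observer with the single discount rate $\delta$, expecting $\phi^*$ to be used later, would choose $\ln\phi=-\eta v_\delta$ instead of $-\eta A$. The profile records the difference. By (4),

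$$\int b\,\mathrm d\mu=0,\qquad \ln\frac kr<b<\vartheta,\qquad\text{where }\ \vartheta=b(r,0)=1-\frac{r-\eta}{k}\in(0,1). \tag{7}$$

We say that the model is *homogeneous* if $b(r,\cdot)$ is the same element of $L^1(\mu)$ for $p$-a.e. $r$. Our main result is as follows.

***Proposition 1***

*(a) If the model is homogeneous, every regular equilibrium has the index $V^*$ and satisfies $\phi(x)=\phi^*$ on $\{x>0\}$.*

*(b) Suppose that the model is not homogeneous. Let $x^1,\dots,x^M\in\mathbb B$ be such that $x^1(r),\dots,x^M(r)$ are positive and pairwise different for $p$-a.e. $r$. Then every vector in some neighborhood of $(V^*(x^l))_{l\le M}$ in $\mathbb R^M$ equals $(V(x^l))_{l\le M}$ for a regular equilibrium $\phi$ with the following properties.*

1. *$V-V^*$ is a $C^\infty$ function of two coordinates of $x$ if $p$ is discrete. If $p$ is atomless, it is an integral of such functions, with uniformly bounded derivatives of each order.*
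2. *For every $m\in\mathbb N$,*
$$|V(x)-V^*(x)|+\|\phi(x)-\phi^*\|_\infty\le C_m\|x\|_\infty^m,\qquad\|\phi(S_tx)-\phi^*\|_\infty\le C_me^{-mt}.$$
3. *There is a set $J$ of rates such that $V=V^*$ on all states supported in $J$ and on all states supported in its complement.*
4. *$V$ is the first component of a classical solution on $\mathbb B$ of the extended Hamilton–Jacobi–Bellman (HJB) system (22)–(24) of [1], including its terminal condition.*

By property 3, none of these indices other than $V^*$ is additive over the components. The next proposition makes homogeneity explicit.

***Proposition 2*** *The model is homogeneous if $p$ or $\mu$ is a Dirac mass. If the support of $\mu$ has at least three points, it is homogeneous only if $p$ is a Dirac mass. If $\mu$ consists of two atoms and has mean $\bar\delta$, it is homogeneous if and only if*

$$\chi(r)=\bar\delta\ln\frac r{k(r)}+r-\eta(r)-k(r)$$

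*is $p$-a.e. constant.*

## 3.3 Selection of the affine solution

In the finite-site model of [1], the state is the set $S\subset\{1,\dots,N\}$ of occupied sites. Site $i$ has the nominal rate $r_i$ and is vacated at the controlled rate $\kappa_i(S)>0$. Omitting the factor $1/N$, the value is

$$V(S)=\mathbb E\int_0^\infty\Delta_s\sum_{i\in S(s)}h_i\big(\kappa_i(S(s))\big)\,\mathrm ds,\qquad S(0)=S,$$

where $h_i$ is $h$ at $r=r_i$. A control is an equilibrium if each $\kappa_i(S)$ maximizes $h_i(\kappa)-\kappa\,(V(S)-V(S\setminus\{i\}))$. This is the condition in Section A2 of [1]; see also Huang and Zhou (2021)[14].

***Proposition 3***

*(a) For every $N$, the finite-site model has exactly one equilibrium. It is given by $\kappa_i=k(r_i)$ and $V(S)=\sum_{i\in S}A(r_i)$.*

*(b) Let $p$ have finite support, and let $V$ be the index of a regular equilibrium of (2)–(3). If $V$ is $C^\infty$ on the closed cube $\mathbb B$, then $V-V^*$ vanishes to infinite order at $0$. Hence $V=V^*$ if $V$ is real-analytic on the closed cube.*

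***Remark 1*** By part (b), the flatness in **Proposition 1** is unavoidable for smooth equilibria with finitely many rates, and $C^\infty$ cannot be improved to analytic.

# 4. Application

## 4.1 Problem and parameter setting

In [1], $p$ is a gamma law with shape $\alpha_r=0.295$ and scale $34.4$ (1/day), fitted to a flume experiment with growth neglected. The law $\mu$ is gamma with shape $\alpha_\delta$, and $\eta(r)=cr$ with $0<c<1$. **Assumption 1** holds when $\alpha_r+\alpha_\delta>1$ (Remark 3 in [1]). We keep these choices and set the growth rate to zero.

## 4.2 Results and discussion

By **Proposition 2**, this model is not homogeneous for any $c\in(0,1)$. **Proposition 1** then has three consequences.

First, $V^*(1)$ is an interior point of the set of equilibrium indices of the fully covered riverbed. Some smooth equilibria are therefore strictly more pessimistic about this state than the affine one.

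Second, consider two positive states that differ at almost every rate and have the same affine index. Each of them is ranked strictly above the other by some smooth equilibrium.

Third, the long-memory tail does not distinguish these equilibria. The construction changes the control only on a compact set of positive rates, so it changes $X_t$ by an exponentially small amount.

Quantizing $p$ and $\mu$ does not remove the multiplicity if the dynamics remain deterministic, since two decay rates and three discount rates suffice. In contrast, the finite-site index is uniquely $N^{-1}\sum_{i\in S}A(r_i)$ after normalization. In the absence of growth, the use of $V^*$ is thus justified by the underlying stochastic model, and not by the extended HJB system alone.

# 5. Conclusion

For pure decay under **Assumption 1**, we determined exactly when the environmental index is unique among regular equilibria. Apart from an explicit exceptional case with two discount rates, uniqueness fails as soon as both the decay and the discount are nontrivial superpositions.

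The construction is perturbative, so it does not give the full range of possible indices. We also did not treat positive growth, which is used in the numerical examples of [1]. There, the steady-state indeterminacy of [6–8] may act as well.

# Appendix

## A1. Proofs

For $\kappa>0$, set

$$Z=\frac{k-\kappa}\eta,\qquad E=\frac1\eta\Big(\kappa\ln\frac\kappa k-\kappa+k\Big)\ge0 .$$

Substituting $\ln(k/r)=-\eta A$ in the definition of $h$ gives

$$h(\kappa)=H+A(\kappa-k)-E,\qquad h(\kappa)-(\delta+\kappa)v_\delta=bZ-E. \tag{8}$$

If $\kappa=ke^{-\eta q}$, then

$$Z=\kappa q+E,\qquad Z\le kq,\qquad|Z|\le\max\{k,\kappa\}|q|. \tag{9}$$

For a regular control, put $V_\delta(x)=\int_0^\infty e^{-\delta s}L(S_sx)\,\mathrm ds$, $u_\delta(x)=V_\delta(x)-\langle v_\delta,x\rangle$ and $u=V-V^*$. Since $\int_0^\infty e^{-\delta s}(\delta+\kappa_s)x_s\,\mathrm ds=x_0$, (8) yields

$$u_\delta(x_0)=\int_0^\infty e^{-\delta s}\langle x_s,\,b(\cdot,\delta)Z_s-E_s\rangle\,\mathrm ds,\qquad u=\int u_\delta\,\mu(\mathrm d\delta). \tag{10}$$

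We write $f(s)=-\mathrm d\Delta_s/\mathrm ds=\int\delta e^{-\delta s}\mu(\mathrm d\delta)$. This is a bounded probability density.

***Proof of Lemma 1***

Every trajectory satisfies $\int_0^\infty\kappa_sx_s\,\mathrm ds\le1$, so it is absolutely continuous with values in $L^1(\Lambda p)$. Hence (R2) gives the chain rule $\frac{\mathrm d}{\mathrm ds}V(x_s)=-\langle\kappa_sx_s,\nabla V(x_s)\rangle$ for a.e. $s$. Set

$$\mathcal Q(y,\varphi)=\langle y,\,h(r\varphi)-r\varphi\nabla V(y)\rangle,\qquad W(x)=\int_0^\infty f(s)L(S_sx)\,\mathrm ds .$$

If $y_s$ is the trajectory of a deviation $\varphi$ from $x$, then

$$\theta(x;\phi_\varepsilon)=\int_0^\varepsilon\Delta_s\langle y_s,h(r\varphi_s)\rangle\,\mathrm ds+V(y_\varepsilon)-\int_0^\infty(\Delta_s-\Delta_{s+\varepsilon})L(S_sy_\varepsilon)\,\mathrm ds .$$

By convexity, $0\le\Delta_s-\Delta_{s+\varepsilon}\le\varepsilon f(s)$. The chain rule, (R1) and dominated convergence give

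$$\theta(x;\phi_\varepsilon)-V(x)=\int_0^\varepsilon\mathcal Q(y_s,\varphi_s)\,\mathrm ds-\varepsilon W(x)+o(\varepsilon). \tag{11}$$

The function $y\mapsto\mathcal Q(y,\phi(y))$ is continuous. Taking the control itself as the deviation, we obtain

$$\mathcal Q(x,\phi(x))=W(x)=\int\delta V_\delta(x)\,\mu(\mathrm d\delta). \tag{12}$$

The function $\varphi\mapsto h(r\varphi)-r\varphi\nabla V$ has the unique maximizer $e^{-\eta\nabla V}$. If (5) holds, then $\mathcal Q(y_s,\varphi_s)\le\mathcal Q(y_s,\phi(y_s))\to W(x)$ as $s\to0$. By (11), $\phi$ is an equilibrium.

If (5) fails at $x$, it fails on a set of positive measure on which $x>0$ and $r,1/\eta,\Lambda$ are bounded. Replace $\phi(x)$ by the maximizer on this set. This gives a time-independent deviation with $\mathcal Q(y_s,\varphi)\to\mathcal Q(x,\varphi)>W(x)$, so $\phi$ is not an equilibrium. □

***Proof of Proposition 1(a)***

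Write $b(\delta)$ for the common profile, and let $f_b(s)=\int\delta b(\delta)e^{-\delta s}\mu(\mathrm d\delta)$, which is integrable. A hat denotes the Laplace transform, and $(g\star w)(t)=\int_0^\infty g(s)w(t+s)\,\mathrm ds$.

**Step 1: Equation along a trajectory**

By (5), $\kappa=ke^{-\eta\nabla u}$ wherever the population is positive. Fix $x$, and set $\mathcal Z(t)=\langle x_t,Z_t\rangle$ and $\mathcal E(t)=\langle x_t,E_t\rangle\ge0$ along $x_t=S_tx$. By (9), (R1) and (R2), $|Z|+E\le C\kappa(\Lambda+A)$ on $\{x_t>0\}$. Therefore $\mathcal Z,\mathcal E\in L^1\cap L^\infty(0,\infty)$.

The chain rule and (9) give $\frac{\mathrm d}{\mathrm dt}u(x_t)=\mathcal E-\mathcal Z$. Since $x_t\to0$ and $u(0)=0$,

$$u(x)=\int_0^\infty(\mathcal Z-\mathcal E)\,\mathrm dt. \tag{13}$$

By (8) and (9), the left-hand side of (12) is $\langle x,H-kA-Z\rangle$. Also $\int\delta v_\delta\,\mathrm d\mu=H-kA$. Thus (12) at the state $x_t$ reads $-\mathcal Z(t)=\int\delta u_\delta(x_t)\,\mathrm d\mu$. With (10) and homogeneity, this becomes

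$$\mathcal Z+f_b\star\mathcal Z=f\star\mathcal E. \tag{14}$$

**Step 2: A positive resolvent**

We claim that there is a probability density $g$ with $g+f_b*g=f$.

We use Theorems 6.2 and 7.3 of Schilling et al. (2012)[15]. A complete Bernstein function has the form $a_0+a_1K+\int\frac K{K+s}\sigma(\mathrm ds)$, and a Stieltjes function has the form $a_0/K+a_1+\int\frac1{K+s}\sigma(\mathrm ds)$. Here $a_0,a_1\ge0$, and $\sigma$ is a positive measure on $(0,\infty)$ with $\int(1+s)^{-1}\mathrm d\sigma<\infty$. A nonzero function belongs to one class if and only if its reciprocal belongs to the other.

The function $\hat f(K)=\int\frac\delta{\delta+K}\,\mathrm d\mu$ is Stieltjes, with $\hat f(0)=1$ and $K\hat f(K)\to\int\delta\,\mathrm d\mu$ as $K\to\infty$. Hence

$$1/\hat f=1+\psi,\qquad\psi(K)=a_1K+\int\frac K{K+s}\,\sigma(\mathrm ds),\qquad a_1>0 .$$

Fix one $r$ that has the common profile, with its constants $k$ and $\vartheta$. The profile is affine in $\delta/(\delta+k)$, so (7) gives

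$$b(\delta)=\vartheta\Big(1-\frac{\delta}{(\delta+k)\hat f(k)}\Big).$$

By partial fractions, $\int\frac{\delta^2}{(\delta+k)(\delta+K)}\,\mathrm d\mu=\frac{K\hat f(K)-k\hat f(k)}{K-k}$. It follows that

$$\frac{\hat f_b(K)}{\hat f(K)}=\vartheta\,\frac{k\psi(K)-K\psi(k)}{K-k}=-\int\frac K{K+s}\,\frac{\vartheta k}{k+s}\,\sigma(\mathrm ds).$$

Consequently,

$$\frac{1+\hat f_b(K)}{\hat f(K)}=1+a_1K+\int\frac K{K+s}\Big(1-\frac{\vartheta k}{k+s}\Big)\sigma(\mathrm ds).$$

Because $\vartheta<1$, this is a complete Bernstein function. Its reciprocal is a Stieltjes function that equals $1$ at $0$ and vanishes at infinity. It is therefore the Laplace transform of a probability density $g$, which proves the claim.

**Step 3: Two inequalities**

For $\operatorname{Re}K\ge0$, the number $\delta/(\delta+K)$ lies within distance $1/2$ of $1/2$. By (7),

$$|\hat f_b(K)|=\Big|\int b\,\Big(\frac\delta{\delta+K}-\frac12\Big)\mathrm d\mu\Big|\le\frac12\int|b|\,\mathrm d\mu=\int b^+\,\mathrm d\mu\le\vartheta<1 .$$

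By Plancherel's theorem, $w\mapsto f_b\star w$ is a strict contraction of $L^2(0,\infty)$. Both $\mathcal Z$ and $g\star\mathcal E$ solve (14), so $\mathcal Z=g\star\mathcal E$. By (14), $\mathcal Z$ is continuous, so this equality holds at every $t\ge0$.

It follows that $\int\mathcal Z\,\mathrm dt\le\int\mathcal E\,\mathrm dt$, and (13) gives $u(x)\le0$. It also follows, by (9), that

$$0\le\mathcal Z(0)\le\langle kx,\nabla u(x)\rangle\quad\text{for every }x\in\mathbb B .$$

Hence $t\mapsto u(e^{-kt}x)$ is nonincreasing. Its limit is $u(0)=0$, so $u(x)\ge0$. Thus $u=0$, and (5) identifies the control. □

***Proof of Proposition 1(b)***

**Step 1: Pairing the components**

Let $m_j(r)=\int\delta^jb(r,\delta)\,\mu(\mathrm d\delta)$, so that $m_0=0$. The difference of two profiles has the form $Q(\delta)/((\delta+k)(\delta+k'))$, where $Q$ is a polynomial of degree at most two. If $m_1$ and $m_2$ agree at the two rates, this difference is orthogonal to $Q$ and therefore vanishes $\mu$-a.e. Since the model is not homogeneous, there is a smallest $d\in\{2,3\}$ such that $m_{d-1}$ is not $p$-a.e. constant.

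If $p$ is discrete, choose atoms $r_1,r_2$ with different values of $m_{d-1}$. Let $p_1,p_2$ be their masses, and let $J=\{r_1\}$.

If $p$ is atomless, choose disjoint Borel sets $J,J'$ of equal positive measure such that:

- $r$ and $\eta$ stay in a compact subset of $(0,\infty)$ on $J\cup J'$;
- the values of $m_{d-1}$ on $J$ and on $J'$ lie in two disjoint compact intervals;
- $m_1$ is constant on $J\cup J'$ if $d=3$.

Choose a measure-preserving Borel bijection $\iota:J\to J'$, up to null sets. Consider the pairs $(r_1,r_2)=(r,\iota(r))$, and set $p_1=p_2=1$.

A subscript $i\in\{1,2\}$ denotes evaluation at $r_i$. All constants and asymptotic estimates below are uniform over the pairs, and all objects are Borel functions of the pair.

**Step 2: Reduction to a planar system**

It suffices to find real functions $u_\delta\in C^\infty([0,1]^2)$, with derivatives of each order bounded uniformly in $\delta$ and in the pair, that satisfy

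$$\delta u_\delta+\sum_i\kappa_ix_i\partial_iu_\delta=\sum_ip_ix_i\big(b_i(\delta)Z_i-E_i\big),\qquad u=\int u_\delta\,\mathrm d\mu,\qquad\kappa_i=k_ie^{-\eta_i\partial_iu/p_i}. \tag{15}$$

Indeed, regard $u_\delta$ as the function $u_\delta(x(r_1),x(r_2))$ on $\mathbb B$ in the discrete case. In the atomless case, use $\int_Ju_\delta(x(r),x(\iota(r)))\,p(\mathrm dr)$, where the integrand also depends on the pair. Do the same for $u$.

Set $\phi=\phi^*e^{-\eta\nabla u}$. The closed-loop equation splits into planar equations with uniformly Lipschitz coefficients and unperturbed scalar equations. Moreover, $h(r\phi)$ is bounded. Together with **Assumption 1**, this gives (R1).

Integrating (15) along trajectories shows that $u_\delta$ is the function in (10). Hence the value of $\phi$ is $V^*+u$, and (R2) and (5) hold. By **Lemma 1**, $\phi$ is a regular equilibrium.

By (8) and (15), $\delta V_\delta+\langle\kappa x,\nabla V_\delta\rangle=L$. Therefore $\Psi_t=-\int\delta e^{-\delta t}V_\delta\,\mathrm d\mu$ satisfies

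$$\sup_\varphi\mathcal Q(x,\varphi)+\Psi_0=0,\qquad\partial_t\Psi_t-\langle\kappa x,\nabla\Psi_t\rangle-f(t)L=0,\qquad|\Psi_t|\le\Delta_t\sup|L|\to0 .$$

This is the extended HJB system of [1], so property 4 holds.

With $D$ as in (1), the first equation of (15) can be rewritten as

$$(\delta+D)u_\delta-\sum_ik_ib_i(\delta)x_i\partial_iu=\sum_ix_i\,\mathcal N_i(\delta;\partial_iu,\partial_iu_\delta), \tag{16}$$

where

$$\mathcal N_i=\eta_iZ_i\,\partial_iu_\delta+b_i(\delta)(p_iZ_i-k_i\partial_iu)-p_iE_i .$$

The function $\mathcal N_i$ is entire in its last two arguments and has no terms of degree below two. Its Taylor coefficients of degree $m$ have total modulus at most $C^m$, uniformly in $\delta$.

**Step 3: Complex modes**

For $\alpha\in\mathbb C^2$, write $x^\alpha=x_1^{\alpha_1}x_2^{\alpha_2}$, $K_\alpha=k_1\alpha_1+k_2\alpha_2$ and $\zeta_\alpha=\alpha_1-\alpha_2$. For $\operatorname{Re}K_\alpha>0$, define

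$$\mathcal P(\alpha)=1-\sum_ik_i\alpha_iG_i(K_\alpha),\qquad G_i(K)=\int\frac{b_i(\delta)}{\delta+K}\,\mu(\mathrm d\delta). \tag{17}$$

If $\mathcal P(\alpha)=0$, then

$$u_\delta=\frac{\sum_ik_i\alpha_ib_i(\delta)}{\delta+K_\alpha}\,x^\alpha \tag{18}$$

has the average $u=x^\alpha$ and makes the left-hand side of (16) vanish.

Use the identity $\frac1{\delta+K}=\frac1K-\frac\delta{K(\delta+K)}$, the vanishing moments from Step 1, and dominated convergence. As $|K|\to\infty$ in $\operatorname{Re}K>0$, they give

$$G_i(K)=O(|K|^{-2}),\qquad G_1(K)-G_2(K)=(-1)^{d-1}\frac{m_{d-1}(r_1)-m_{d-1}(r_2)+o(1)}{K^d}.$$

We have $\alpha_1=\frac{K_\alpha+k_2\zeta_\alpha}{k_1+k_2}$ and $\alpha_2=\frac{K_\alpha-k_1\zeta_\alpha}{k_1+k_2}$. Thus, for large $|K_\alpha|$,

$$\mathcal P(\alpha)=\Pi(K_\alpha)\,\frac{Y(K_\alpha)-\zeta_\alpha}{Y(K_\alpha)}, \tag{19}$$

where

$$\Pi(K)=1-K\,\frac{k_1G_1+k_2G_2}{k_1+k_2}=1+o(1),\qquad Y(K)=\frac{(k_1+k_2)\Pi}{k_1k_2(G_1-G_2)}=aK^d(1+o(1)).$$

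The constant $a$ is real and nonzero. After exchanging the labels $1$ and $2$ if necessary, $a>0$.

For large $T$, consider the two half-strips

$$\Omega^\pm=\{|\operatorname{Re}\zeta|\le\pi,\ \pm\operatorname{Im}\zeta\ge T\},\qquad\Omega=\Omega^+\cup\Omega^- .$$

For $\zeta$ in a neighborhood of $\Omega$, let $K_0$ be the principal value of $(\zeta/a)^{1/d}$. By Rouché's theorem, $Y(K)=\zeta$ has exactly one root $K(\zeta)$ with $|K-K_0|<|K_0|/10$. This root is holomorphic in $\zeta$, commutes with conjugation, and equals $K_0(1+o(1))$. In particular, $\arg K(\zeta)\to\pm\pi/(2d)$ as $\operatorname{Im}\zeta\to\pm\infty$.

Let $\beta(\zeta)$ be the exponent with $K_\beta=K(\zeta)$ and $\zeta_\beta=\zeta$. Then, on $\Omega$,

$$\mathcal P(\beta(\zeta))=0,\qquad|\beta(\zeta)|\le C|\zeta|,\qquad\operatorname{Re}\beta_i(\zeta)\to+\infty\ \text{ as }|\zeta|\to\infty. \tag{20}$$

We take $T\ge1$ so large that $\operatorname{Re}\beta_i\ge2$ on $\Omega$.

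**Step 4: Nonresonance**

The nonlinearity generates the *exponents of order $n$*,

$$\alpha=\sum_{l=1}^n\beta(\zeta_l)-(j,\,n-1-j),\qquad\zeta_l\in\Omega,\quad0\le j\le n-1. \tag{21}$$

We claim that, for large $T$, all exponents of order $n\ge2$ satisfy

$$\operatorname{Re}K_\alpha\ge n,\qquad|K_\alpha\mathcal P(\alpha)|\ge n. \tag{22}$$

In this step, $o(\cdot)$ refers to $T\to\infty$ and is uniform in $n$, $j$ and the $\zeta_l$. Put $K_l=K(\zeta_l)$, ordered so that $|K_1|$ is largest. Put $\Sigma=\sum_l|K_l|$ and $\Sigma'=\Sigma-|K_1|$. Then

$$n=o(\Sigma'),\qquad K_\alpha=\sum_lK_l+O(n),\qquad\zeta_\alpha=\sum_lY(K_l)+O(n).$$

Hence $|\arg K_\alpha|\le\pi/3$ and $\Sigma/2\le\operatorname{Re}K_\alpha\le|K_\alpha|\le2\Sigma$. This proves the first inequality in (22).

Let $\mathcal R(K)=Y(K)-aK^d$. By Cauchy's estimate, $\mathcal R'(K)=o(|K|^{d-1})$ in the sector $|\arg K|\le\pi/3$. The segment from $K_1$ to $K_\alpha$ lies in this sector, has real part at least $|K_1|/2$, and has length at most $2\Sigma'$. Therefore both $\mathcal R(K_\alpha)-\mathcal R(K_1)$ and $\sum_{l\ge2}\mathcal R(K_l)$ are $o(\Sigma^{d-1}\Sigma')$. It follows that

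$$Y(K_\alpha)-\zeta_\alpha=a\Big[\Big(\sum_lK_l\Big)^d-\sum_lK_l^d\Big]+o(\Sigma^{d-1}\Sigma'). \tag{23}$$

The bracket is the sum of the products $K_{l_1}\cdots K_{l_d}$ whose indices are not all equal. The sum of their moduli is

$$\Theta=\Sigma^d-\sum_l|K_l|^d\ge\Sigma^d-|K_1|\Sigma^{d-1}=\Sigma^{d-1}\Sigma' .$$

Replace each $K_l$ by $|K_l|e^{\pm\mathrm i\pi/(2d)}$, according to whether $\zeta_l\in\Omega^\pm$. This changes the bracket by $o(\Theta)$. The new bracket has the form

$$I=\mathrm i(\Theta_+-\Theta_-)+I_0 .$$

Here $\Theta_\pm$ is the total modulus of the products whose factors all come from $\Omega^\pm$. The term $I_0$ is the sum of the remaining products, and we call their total modulus $\Theta_0$.

Each product in $I_0$ has argument at most $\pi/6$ in absolute value. Thus $\Theta_0\le2\operatorname{Re}I\le2|I|$. Also $|\Theta_+-\Theta_-|\le|I|+\Theta_0$. If $\Sigma_\pm$ is the part of $\Sigma$ that comes from $\Omega^\pm$, then

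$$\min\{\Theta_+,\Theta_-\}\le\min\{\Sigma_+,\Sigma_-\}^d\le\Sigma_+^{d-1}\Sigma_-\le\Theta_0 .$$

Combining these bounds,

$$\Theta=\Theta_0+|\Theta_+-\Theta_-|+2\min\{\Theta_+,\Theta_-\}\le9|I| .$$

By (23), $|Y(K_\alpha)-\zeta_\alpha|\ge a\Sigma^{d-1}\Sigma'/10$ for large $T$. Then (19) gives $|K_\alpha\mathcal P(\alpha)|\ge\Sigma'/C$, which exceeds $n$ for large $T$. This proves (22), and we now fix $T$.

**Step 5: Higher-order terms**

We define recursively

$$w^{(n)}_\delta(\zeta_1,\dots,\zeta_n;x)=\sum_{j=0}^{n-1}c_{n,j}(\delta;\zeta_1,\dots,\zeta_n)\,x^{\alpha},\qquad w^{(n)}=\int w^{(n)}_\delta\,\mathrm d\mu,$$

where $\alpha$ is the exponent (21) for the index $j$. For $n=1$, use (18) with $\alpha=\beta(\zeta_1)$.

For $n\ge2$, form a source term as follows. Take a monomial of degree $m\ge2$ in $\mathcal N_i$, and a splitting of $(\zeta_1,\dots,\zeta_n)$ into $m$ consecutive nonempty blocks of lengths $n_1,\dots,n_m$. Replace the $l$-th factor, $\partial_iu$ or $\partial_iu_\delta$, by $\partial_iw^{(n_l)}$ or $\partial_iw_\delta^{(n_l)}$ evaluated on the $l$-th block. Multiply by $x_i$, and sum over $i$, monomials and splittings.

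Since $\sum_l(n_l-1)+(m-1)=n-1$, the source is a sum of terms $s(\delta)x^\alpha$ with $\alpha$ of order $n$. For each such term, set

$$\tilde c=\frac1{\mathcal P(\alpha)}\int\frac{s(\delta)}{\delta+K_\alpha}\,\mu(\mathrm d\delta),\qquad c_{n,j}(\delta)=\frac{s(\delta)+\tilde c\sum_ik_i\alpha_ib_i(\delta)}{\delta+K_\alpha}. \tag{24}$$

Then $\int c_{n,j}\,\mathrm d\mu=\tilde c$. Hence the left-hand side of (16), applied to $w^{(n)}_\delta$, equals the source. The coefficients are holomorphic in each $\zeta_l$ and commute with conjugation.

Put $B=\sum_l|\zeta_l|\ge n$, so that $|\alpha|\le CB$. By (22) and (24), $\sup_\delta|c_{n,j}|\le CBn^{-2}\sup_\delta|s|$. Let $\gamma_n=B\sum_j\sup_\delta|c_{n,j}|$, which controls the coefficients of the first derivatives. Then

$$\gamma_1\le CB^2,\qquad\gamma_n\le\Big(\frac Bn\Big)^2\sum_{m\ge2}C^m\sum_{n_1+\dots+n_m=n}\ \prod_{l=1}^m\gamma_{n_l}, \tag{25}$$

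where each $\gamma_{n_l}$ is evaluated on its block.

To absorb the unbounded factor $(B/n)^2$, introduce

$$\tau(B,n)=\sup_{0<s\le1}s^{n-1}e^{-sB}\ \ge e^{-B}.$$

We have $\tau(B,1)=1$. For $n\ge2$, the supremum is attained at $s_*=(n-1)/B$. Thus, for a splitting into $m\ge2$ blocks with sums $B_l$,

$$\prod_l\tau(B_l,n_l)\ge s_*^{\,n-m}e^{-s_*B}\ge\frac Bn\,\tau(B,n).$$

The numbers $\bar\gamma_n=\sup_{\Omega^n}\gamma_ne^{-B}\tau(B,n)^2$ therefore satisfy

$$\bar\gamma_1\le C,\qquad\bar\gamma_n\le\sum_{m\ge2}C^m\sum_{n_1+\dots+n_m=n}\prod_l\bar\gamma_{n_l}.$$

They are dominated by the Taylor coefficients of the solution $y(z)$ of $y=Cz+\sum_{m\ge2}(Cy)^m$ with $y(0)=0$. This solution is analytic at $0$ by the implicit function theorem. Hence there is $C_*$ with

$$\gamma_n\le C_*^{\,n}e^{3B}\quad\text{for all }n. \tag{26}$$

**Step 6: Superposition along a contour**

Let $\Gamma$ be the positively oriented boundary of $\Omega^+$. For $t>0$, set

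$$\xi_t(x)=\frac1{2\pi}\int_\Gamma\exp(te^{-\mathrm i\zeta})\,x^{\beta(\zeta)}\,\mathrm d\zeta. \tag{27}$$

On the vertical sides of $\Gamma$, the first factor equals $\exp(-te^{\operatorname{Im}\zeta})$.

Fix $t_1,\dots,t_M>0$ and bounded complex Borel functions $g_1,\dots,g_M$ of the pair. For $\epsilon\in\mathbb R^M$, let $\nu$ be the complex measure

$$\frac1{4\pi}\sum_{m=1}^M\epsilon_mg_m\exp(t_me^{-\mathrm i\zeta})\,\mathrm d\zeta\quad\text{on }\Gamma,$$

extended to the mirror contour by $\nu(\bar O)=\overline{\nu(O)}$. For small $\epsilon$, we have $C_*\int e^{4|\zeta|}\,\mathrm d|\nu|\le1/2$. Define

$$u_\delta(x)=\sum_{n\ge1}\int w^{(n)}_\delta(\zeta_1,\dots,\zeta_n;x)\,\nu(\mathrm d\zeta_1)\cdots\nu(\mathrm d\zeta_n). \tag{28}$$

Every exponent (21) satisfies $\operatorname{Re}\alpha_i\ge\operatorname{Re}\beta_i(\zeta_1)\ge2$. By (26), the series and its first derivatives converge absolutely, uniformly in $x$, $\delta$ and the pair. The sum is real by the conjugation symmetry. A product of terms of (28) is an integral over concatenated blocks, so the recursion of Step 5 shows that (28) solves (16).

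Now fix an integer $m$. By (20), there is $T'$ such that $\operatorname{Re}\beta_i(\zeta)\ge m+1$ when $|\operatorname{Im}\zeta|\ge T'$. In each term of (28), move the horizontal sides of the contour for $\zeta_1$ to $|\operatorname{Im}\zeta_1|=T'$. Cauchy's theorem allows this, because only two compact rectangles in $\Omega$ are crossed. Leave the other $n-1$ contours unchanged.

After the move, each derivative of $x^\alpha$ of order at most $m$ is bounded by $C_me^Bx_1x_2$. By (26), the corresponding derivative of the $n$-th term is bounded by $C_m'2^{-n}x_1x_2$. Hence $u_\delta\in C^\infty([0,1]^2)$, with uniform bounds, and all its derivatives vanish on $\{x_1x_2=0\}$. The admissible size of $\epsilon$ does not depend on $m$.

Step 2 now gives a regular equilibrium with properties 1 and 4. Property 3 holds because $u$ vanishes on the axes. Property 2 follows from Taylor's theorem, since the paired components decay at rates bounded away from zero.

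**Step 7: Prescribing the values**

The map $\epsilon\mapsto(u(x^l))_{l\le M}$ is a convergent power series. Its partial derivative in $\epsilon_m$ at $0$ is

$$\big(\operatorname{Re}\,g_m\xi_{t_m}(y^l)\big)_{l\le M},\qquad y^l=(x^l(r_1),x^l(r_2)), \tag{29}$$

integrated over $J$ in the atomless case. By the inverse function theorem, it suffices to show that such vectors span $\mathbb R^M$ as $g_m$ and $t_m$ vary.

Let $(\lambda_l)\in\mathbb R^M$ be orthogonal to all of them. Vary $g_m$, take $t_m$ rational, and use continuity in $t$. We find a pair for which the $y^l$ are distinct points of $(0,1]^2$ and $\sum_l\lambda_l\xi_t(y^l)=0$ for all $t>0$.

Substitute $\omega=e^{-\mathrm i\zeta}$. The function $F(\omega)=\sum_l\lambda_l(y^l)^{\beta(\zeta)}$ is bounded and holomorphic on $\{|\omega|>e^T\}\setminus(-\infty,0]$. The boundary of this domain is a Hankel contour $\mathcal C$, and by (27),

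$$\int_{\mathcal C}e^{t\omega}F(\omega)\,\frac{\mathrm d\omega}\omega=0\quad\text{for all }t>0 .$$

Multiply by $e^{-zt}$ with $z>e^T$ and integrate in $t$. This gives $\int_{\mathcal C}\frac{F(\omega)}{\omega(z-\omega)}\,\mathrm d\omega=0$. By the residue theorem $F(z)=0$, so $F\equiv0$.

In the variable $K$, this identity reads

$$\sum_l\lambda_l\exp\big(s_lY(K)+s_l'K\big)=0,\qquad s_l=\frac{k_2\ln y^l_1-k_1\ln y^l_2}{k_1+k_2},\quad s_l'=\frac{\ln y^l_1+\ln y^l_2}{k_1+k_2}.$$

The pairs $(s_l,s_l')$ are distinct. By analytic continuation, the identity holds for all large real $K$, where $Y(K)/K\to+\infty$. If some $\lambda_l$ were nonzero, the nonzero term with the lexicographically largest $(s_l,s'_l)$ would dominate the sum. Hence all $\lambda_l$ vanish, and the vectors (29) span $\mathbb R^M$. □

***Proof of Proposition 2***

If $\mu$ is a Dirac mass, then $b=0$ $\mu$-a.e. If $p$ is a Dirac mass, there is only one profile.

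Suppose that the support of $\mu$ has at least three points and that two profiles agree $\mu$-a.e. The polynomial $Q$ in Step 1 of the proof of **Proposition 1(b)** then has three roots. Hence the two profiles agree as rational functions of $\delta$. The function $b(r,\cdot)$ has its pole at $-k$ and tends to $\ln(k/r)$ at infinity, so it determines $r$.

If $\mu$ consists of two atoms, a function with mean zero is determined $\mu$-a.e. by its first moment. Here $m_1=\eta(H-kA-\bar\delta A)=-\chi$. □

## A2. Finite-dimensional systems

***Proof of Proposition 3(a)***

The stated control is an equilibrium by (4). Conversely, take any equilibrium, and let $V_\delta$ be its value under the discount $e^{-\delta t}$. We prove by induction on $|S|$ that $\kappa_i(S)=k_i$ and $V_\delta(S)=\sum_{i\in S}v_\delta(r_i)$. This is clear for $S=\emptyset$.

Assume it for the proper subsets of $S$. Put $u_\delta=V_\delta(S)-\sum_{i\in S}v_\delta(r_i)$ and $u=\int u_\delta\,\mathrm d\mu$. Then $V(S)-V(S\setminus\{i\})=A(r_i)+u$, so $\kappa_i=k_ie^{-\eta_iu}$. With $K=\sum_{i\in S}\kappa_i$, conditioning on the first jump gives

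$$(\delta+K)V_\delta(S)=\sum_{i\in S}\big(h_i(\kappa_i)+\kappa_iV_\delta(S\setminus\{i\})\big).$$

By (8) and (9), this becomes

$$(\delta+K)u_\delta=\sum_{i\in S}(b_iZ_i-E_i)=Ku-\sum_{i\in S}(1-b_i)Z_i .$$

Dividing by $\delta+K$ and integrating, we obtain

$$u\int\frac\delta{\delta+K}\,\mathrm d\mu+\sum_{i\in S}Z_i\int\frac{1-b_i}{\delta+K}\,\mathrm d\mu=0 .$$

All the integrals are positive by (7), and each $Z_i$ has the sign of $u$. Hence $u=0$, and then $\kappa_i=k_i$ and $u_\delta=0$. □

***Proof of Proposition 3(b)***

Each coordinate axis is invariant, and the restriction of the control to it is a regular equilibrium for one component. By **Proposition 1(a)**, $u=V-V^*$ vanishes on the axes. Thus $u(0)=0$ and $\nabla u(0)=0$.

Suppose that the Taylor series of $u$ at $0$ has a lowest nonzero homogeneous part $\sum_{|\alpha|=m}c_\alpha x^\alpha$, where $m\ge2$. Let $p_i$ be the masses of $p$. Wherever $x_i>0$, we have $p_iZ_i=k_i\partial_iu+O(|\nabla u|^2)$ and $E_i=O(|\nabla u|^2)$. Moreover, $\varepsilon^{-1}S_s(\varepsilon x)\to e^{-ks}x$ as $\varepsilon\to0$, with a uniform exponentially decaying bound in $s$.

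Apply (10) at $\varepsilon x$, divide by $\varepsilon^m$, and let $\varepsilon\to0$. By dominated convergence,

$$c_\alpha=c_\alpha\sum_ik_i\alpha_iG_i(K_\alpha),\qquad K_\alpha=\sum_ik_i\alpha_i,$$

with $G_i$ as in (17). Since $b_i<1$, we have $G_i(K_\alpha)<1/K_\alpha$, so the sum is less than $1$. Hence every $c_\alpha$ vanishes, a contradiction. □
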